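# The Lyapunov Exponent and Lower Spectral Radius of Irreducible Pairs of 4 × 4 Matrices Are Impossible To Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsitsiklis and Blondel proved that no algorithm approximates the lower spectral radius or the largest Lyapunov exponent of two integer matrices of size 49. They asked whether this persists under irreducibility. We prove it for irreducible pairs of 4 × 4 integer matrices, one of which is a fixed diagonal matrix. The main step is the undecidability of mortality for two 4 × 4 integer matrices. The smallest size for which we have found this in the literature is 15, and the problem is decidable for two matrices of size 2.

## 1. Introduction

Let $\Sigma$ be a finite set of real square matrices of the same size, and let $\|\cdot\|$ be a matrix norm. The slowest growth that long products can achieve is measured by the *lower spectral radius*

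$$\underline\rho(\Sigma)=\lim_{k\to\infty}\ \min\{\|A_1\cdots A_k\|^{1/k}: A_i\in\Sigma\}.$$

Suppose instead that the factors are drawn independently from a distribution $P$ that is *nontrivial*, meaning that it gives positive weight to every matrix of $\Sigma$. The typical growth is then measured by the *largest Lyapunov exponent* and by the *Lyapunov spectral radius*,

$$\lambda(\Sigma,P)=\lim_{k\to\infty}\frac1k\,\mathbf E\log\|A_1\cdots A_k\|,\qquad \rho_P(\Sigma)=e^{\lambda(\Sigma,P)},$$

with $e^{-\infty}=0$. We always have $\underline\rho\le\rho_P$. In the language of switched linear systems, the first radius describes switching chosen by a controller, and the second describes random switching.

Tsitsiklis and Blondel [TB, Theorem 2, part 1] showed that no function lying between $\underline\rho$ and $\rho_P$ can be approximated by an algorithm, even if both an absolute and a relative error are tolerated. Their instances are pairs of 49 × 49 integer matrices, one of which is diagonal. These pairs are block diagonal, and the first remark after their theorem leaves the irreducible case open. Algorithms and computable bounds have since been developed for matrices that preserve a cone; see, for example, [GP] and [PJ].

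The size in [TB] is inherited from the mortality problem. A set of matrices is *mortal* if some product of its elements is zero. Paterson [P] proved that mortality is undecidable for finite sets of 3 × 3 integer matrices. For pairs, undecidability was obtained for size 48 in [BT], for size 21 by Halava, Harju, and Hirvensalo [HHH], and for size 15 by Cassaigne, Halava, Harju, and Nicolas [CHHN]. The last bound is the best that we have found stated. On the other side, Bournez and Branicky [BB] showed that mortality of two 2 × 2 rational matrices is decidable.

There have been two recent advances for larger sets. Halava and Salo [HS] proved that Post's correspondence problem is undecidable for four pairs of words, which gives undecidability of mortality for five 3 × 3 matrices. Quartz, Shevchenko, De Sterck, and Liu [QSDL] proved undecidability for sets of 5799 matrices of size 2. The general reduction of [BT] and [CK] turns $k$ matrices of size $n$ into two matrices of size $kn$. To reach size 4 in this way one would have to start from two 2 × 2 matrices, which is a decidable case.

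Our first result (Theorem 1) is that mortality is undecidable for two 4 × 4 integer matrices. One matrix is fixed and diagonal. The pair is *irreducible*, in the sense that its only common invariant subspaces in $\mathbb C^4$ are $0$ and $\mathbb C^4$. For the mortality of pairs, only size 3 is therefore left open.

Our second result (Theorem 2) is that no function between $\underline\rho$ and $\rho_P$ is approximable on such pairs. This lowers the size in [TB] from 49 to 4 and answers the question on irreducibility. Our matrices are singular and may have negative entries. We make no claim about invertible or nonnegative matrices, or about the joint spectral radius.

The proof has two parts. In Section 2 we express halting by an equation on binary words. In geometric terms, the equation asks whether two affine maps of the plane can send a given point to a given line. The use of affine maps to code words goes back to [P], and storing a whole program in one long word is an idea of Neary [N]. We also use the clockwise Turing machines of Neary and Woods [NW], rewritten in the manner of Wang's lag systems [W].

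In Section 3 we pass to mortality. The customary method adjoins a third matrix, of rank one [CHHN, Lemma 6]. We add a single coordinate and no matrix. This provides only a projection of rank two, so that a halting computation lowers the rank of a product to one but not to zero. To remove the remaining rank we build into Section 2 a word that, combined with the projection, acts on the line as a very small translation. Section 4 draws the consequences for the spectral radii.

## 2. Encoding a Computation in a Binary Word

We consider words over the alphabet $\{g,h\}$. The length of $w$ is $|w|$, and $|w|_g$ and $|w|_h$ count its letters. Positions are numbered from zero.

Let $u$ be a positive even integer, to be fixed below. We attach to each word two polynomials $F(w),Y(w)\in\mathbb Z[T]$ by setting $F(g)=Y(h)=1$, $F(h)=Y(g)=0$, and

$$F(ww')=F(w)+(-1)^{|w|_g}T^{u|w|_h}F(w'),\qquad Y(ww')=Y(w)+T^{|w|}Y(w').\tag{1}$$

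Thus $Y(w)$ is the sum of $T^i$ over the positions $i$ of the letters $h$. The polynomial $F(w)$ is an alternating sum with one term $\pm T^{ui}$ for each maximal run of $g$'s of odd length, where $i$ is the number of $h$'s before the run. Its coefficients lie in $\{-1,0,1\}$. Appending $gg$ to a word changes neither polynomial. For an infinite word with infinitely many $h$'s, the same description defines two formal power series.

We also put

$$\ell(w)=u|w|_h-|w|.$$

A finite word is *even* if $|w|_g$ and $|w|_h$ are even, and *balanced* if it is even and $\ell(w)=0$. It is *sparse* if it begins and ends with $h$ and does not contain $hh$.

### The machine

A clockwise Turing machine has configurations $(q,a_1\cdots a_n)$, consisting of a state and a nonempty word. Unless $q$ is the halting state, the pair $(q,a_1)$ determines a state $q'$ and a word $b$ of one or two letters. The next configuration is then $(q',a_2\cdots a_nb)$.

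These machines simulate ordinary Turing machines [NW]. We can therefore fix one for which halting from a given configuration is undecidable. After discarding finitely many inputs we may assume that $n\ge4$. We may also assume that consecutive letters are different in the sequence formed by the initial word and all the words written later. To arrange this, attach an alternating bit to the letters and keep the last bit in the state.

Let $\Gamma$ consist of the symbols $a$, $a^-$, $a^+$, and $(q,a)$, for all letters $a$ and states $q$. These symbols are called *live*. There is one further symbol, $\dagger$. Define $\psi(\sigma,\sigma')$ by the first of the following rules that applies.

1. If $\sigma$ or $\sigma'$ equals $\dagger$ or carries the halting state, the value is $\dagger$.
2. If $\sigma'=(q,a)$, and the machine writes $b$ on $(q,a)$, the value is $\tilde b$. Here $\tilde b=b$ if $b$ is a letter, and $\tilde b=b_1^-b_2^+$ if $b=b_1b_2$.
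3. If $\sigma=(q,a)$, and the machine enters $q'$ on $(q,a)$, the value is $(q',a')$, where $a'$ is the letter underlying $\sigma'$.
4. Otherwise the value is the letter underlying $\sigma'$.

An initial configuration determines an infinite sequence by the recursion

$$\sigma_0\sigma_1\sigma_2\cdots=a_1\,(q,a_1)\,a_2\cdots a_n\ \psi(\sigma_0,\sigma_1)\,\psi(\sigma_1,\sigma_2)\cdots.\tag{2}$$

The one or two terms contributed by $\psi(\sigma_{i-1},\sigma_i)$ are the *children* of the term $\sigma_i$.

List the live terms of (2) in order as $\tau_0,\tau_1,\dots$. If $r>n$, the term $\tau_r$ has a live parent, which we denote by $\tau_{\pi(r)}$. For $0\le r\le n$ we set $\pi(r)=r-n$. In both cases $\pi(r)<r$. Finally, let $\kappa(a^-)=1$, $\kappa(a^+)=3$, and $\kappa=2$ on the rest of $\Gamma$.

**Lemma 1.**

(a) *There are finitely many live terms if and only if the machine halts. If it does not halt, then $\pi(r)\le r-n$ for all $r$.*

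(b) *If $\tau_{r-1}$ and $\tau_r$ are adjacent in (2), then they are different symbols, and*

$$\big(\kappa(\tau_{r-1}),\ \kappa(\tau_r),\ \pi(r)-\pi(r-1)\big)\in\{(1,3,0),(2,1,1),(3,2,1),(2,2,1)\}.$$

(c) *If they are not adjacent, then $\pi(r)-\pi(r-1)\ge2$, and $\tau_r$ has no live child.*

**Proof.** Write the $j$th configuration in the form $\gamma_j=(q,a_1)a_2\cdots a_l$, and let $b^{(j)}$ be the word written on leaving it. By induction, the sequence (2) reads

$$\sigma_0\ \gamma_0\,\tilde b^{(0)}\ \gamma_1\,\tilde b^{(1)}\ \gamma_2\cdots$$

for as long as the machine runs. If $\gamma_j$ is halting, it is followed by

$$\dagger^2a_3\cdots a_l\ \dagger^3a_4\cdots a_l\ \cdots\ \dagger^{l-1}a_l\ \dagger\dagger\dagger\cdots.$$

Every $\sigma_i$ with $i\ge1$ has a child. Hence adjacent children have equal or adjacent parents, and the parents are equal only for a pair $b_1^-b_2^+$. Together with the two displays, this gives (a) and (b).

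In case (c), the term before $\tau_r$ is $\dagger$, so the only child of $\tau_r$ is $\dagger$. Let $\sigma_i$ and $\sigma_{i'}$ be the parents of $\tau_{r-1}$ and $\tau_r$, with $i=0$ if $r-1=n$. A term $\dagger$ is always an only child, so $i'\ge i+2$. Since $\tau_r$ is live, so is $\sigma_{i'-1}$. There is thus a live term strictly between $\sigma_i$ and $\sigma_{i'}$. ∎

### A polynomial that stores the rule $\psi$

Set

$$k_0=2|\Gamma|^2+3,\qquad D=2^{|\Gamma|+2}k_0,\qquad N=5D,\qquad u=6N,\qquad m=2u=12N.$$

Choose a bijection $\nu$ from $\Gamma$ to $\{2^ik_0:1\le i\le|\Gamma|\}$, and let

$$\omega(\sigma)=\kappa(\sigma)D+\nu(\sigma).$$

Then $0<\nu\le D/4$, and every $\omega(\sigma)$ is a multiple of $k_0$.

Call $(\sigma,\sigma')\in\Gamma^2$ *admissible* if $\sigma\neq\sigma'$ and $(\kappa(\sigma),\kappa(\sigma'))$ is $(1,3)$, $(2,1)$, $(3,2)$, or $(2,2)$. With $j=2,4,4,5$ in these four cases, put

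$$d(\sigma,\sigma')=jD+\nu(\sigma')-\nu(\sigma).$$

These numbers lie strictly between $D$ and $11D/2$. A nonzero difference of two powers of two determines both powers, so $d$ is injective.

We form a table of pairs of integers. It contains $(D,D)$, $(D,2D)$, and $(D,3D)$. It also contains $(d(\sigma,\sigma'),\omega(\chi))$ for each admissible pair $(\sigma,\sigma')$ and each live symbol $\chi$ of $\psi(\sigma,\sigma')$. List the table in lexicographic order as $(d_i,\omega_i)$, $0\le i<k$. Then $k\le k_0$, and the three special entries have indices $0,1,2$.

Put

$$j_i=\omega_i+k-i.$$

We have $0<j_i<4D<N-k$. The $j_i$ are distinct, because they are distinct modulo $k_0$. If $i<i'$ and $d_i=d_{i'}$, then $\omega_{i'}-\omega_i\ge k_0$, and so $j_i<j_{i'}$.

Define

$$R=(1+T^5)\sum_{j=0}^{N-k-1}T^{12j}\ +\ (T^2+T^7)\sum_{i\ne2}T^{md_i+12j_i}\ +\ (T^6+T^9)\,T^{md_2+12j_2}.$$

This polynomial is a sum of $N$ pairs of monomials. We call the first $N-k$ of them *base pairs* and the other $k$ *table pairs*. Note that $R(0)=1$ and $\deg R<6mD$.

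The next lemma shows that when shifted copies of $R$ are superposed, $F$ looks up the distances between consecutive copies in the table.

**Lemma 2.** *Let $s_0<s_1<\cdots$ be a finite or infinite sequence of integers such that $s_r-s_{r-2}\ge11D/2$ for $r\ge2$. There is a word $w$, beginning with $h$, such that*

$$Y(w)=R\sum_rT^{m(s_r-s_0)},\qquad F(w)=T^u(1-T^m)\sum_{r\ge1}\ \sum_{\substack{i\neq2\\ d_i=s_r-s_{r-1}}}T^{m(rN+\omega_i)}.$$

*It contains $hh$ once for each $r$ with $s_r-s_{r-1}=D$, and nowhere else. If the sequence is finite, then $w$ is finite and even and ends with $h$.*

**Proof.** We may assume that $s_0=0$. Divide the positions into *slots* of twelve, where slot $(s,j)$ starts at position $ms+12j$, for $0\le j<N$. The $r$th copy $RT^{ms_r}$ puts its base pairs in the slots $(s_r,j)$, $j<N-k$. It puts its table pairs in the slots $(s_r+d_i,j_i)$.

No slot receives two base pairs, since the $s_r$ are distinct. No slot receives two table pairs, since the $j_i$ are distinct as well. As $d_i<11D/2$, a base pair of copy $r$ can share its slot only with a table pair of copy $r-1$. This happens precisely in the slots $(s_r,j_i)$ with $d_i=s_r-s_{r-1}$.

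The sum of the copies thus has coefficients in $\{0,1\}$, and each slot spells one of the following words.

| Contents of the slot | Word |
|---|---|
| nothing | $g^{12}$ |
| a base pair | $hg^4hg^6$ |
| a table pair with $i\ne2$ | $g^2hg^4hg^4$ |
| the table pair with $i=2$ | $g^6hg^2hg^2$ |
| a base pair and the table pair with $i=2$ | $hg^4hhg^2hg^2$ |
| a base pair and a table pair with $i\neq2$ | $hghg^2hghg^4$ |

Let $w$ be the concatenation of the slots. In the finite case we stop at the last $h$, which removes an even number of $g$'s from its slot. All six words are even and end with $g$, and only the fifth contains $hh$. The first five have $F=0$. The sixth has $F=T^u-T^{3u}=T^u(1-T^m)$.

It remains to count the pairs that lie before a shared slot $(s_r,j_i)$. Copies $0,\dots,r-2$ contribute all their $(r-1)N$ pairs. Copy $r-1$ contributes $N-k$ base pairs and $i$ table pairs. Copy $r$ contributes $j_i$ base pairs, and later copies contribute nothing. The total is

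$$(r-1)N+(N-k)+i+j_i=rN+\omega_i.\tag{3}$$

Each pair accounts for two letters $h$, and $2u=m$. The formula for $F(w)$ now follows from (1). ∎

### A word that reproduces itself

Let $E$ be the word that Lemma 2 associates with the sequence $(0,D)$. Then

$$Y(E)=R\,(1+T^{mD}),\qquad F(E)=T^u(1-T^m)\,T^{6mD}(1+T^{mD}).\tag{4}$$

The word $E$ contains $hh$ exactly once. We cut it between these two letters and write $E=E_1E_2$. Both factors are even and sparse. All runs of $g$'s in $E_2$ have even length, since $j_0<j_1<j_2$. Using (3), we find

$$|E_1|_h=2(8D+1),\qquad |E_2|_h=2(2D-1),\qquad F(E_1)=F(E),\qquad F(E_2)=0.\tag{5}$$

Moreover, $|E|\le7mD$ and $u|E|_h=10mD$, so that $\ell(E)>0$. Since $|E_1|=mD+12j_2+6$, the even integer

$$\theta=\ell(E_1)-6mD=mD+m-12j_2-6$$

satisfies $mD<\theta<2mD$. In particular, $\theta>u$ and $\ell(E_1)>7mD$.

The objects $R$, $E$, and $\theta$ do not depend on the input of the machine.

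### The equation

Take an initial configuration with a word of length $n\ge 4$, and an integer $n_0\ge2nN$. To each live term $\tau_r$ we assign the number

$$s_r=n_0+N\pi(r)+\omega(\tau_r).$$

The numbers $s_0,\dots,s_n$ can be read off from the input. Define

$$C=(1+T^5)\sum_{j=0}^{n_0-1}T^{12j}+T^\theta R\sum_{r=0}^nT^{ms_r},$$

$$\Phi_w=(1-T^m)\big(Y(w)-C\big)-T^{\theta-u}R\,F(w).$$

The choice of $\theta$ gives the identity

$$\Phi_{wE}=\Phi_w\quad\text{whenever } wE_1\text{ is balanced.}\tag{6}$$

Indeed, $w$ is then even, and (1) and (4) give

$$\Phi_{wE}-\Phi_w=(1-T^m)\,Y(E)\,T^{|w|}\big(1-T^{\ell(w)+\ell(E_1)}\big)=0.$$

**Proposition.** *The coefficients of $C$ lie in $\{0,1\}$, and the following hold.*

(a) *If the machine does not halt, then $\Phi_w\ne0$ for every finite word $w$.*

(b) *Suppose that the machine halts. Let $\bar r$ be the number of live terms, and put $n_1=n_0+N\bar r$. There is an even sparse word $w_*$ such that*

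$$\Phi_{w_*}=0,\qquad |w_*|_h=2n_1,\qquad \ell(w_*)\ge-2mD,\qquad F(w_*)=T^u(1-T^m)\sum_{s\in S}T^{ms},$$

*where $S$ is a set of nonnegative integers smaller than $n_1-6D$.*

**Proof.** By Lemma 1 we have

$$s_r-s_{r-1}=jD+\nu(\tau_r)-\nu(\tau_{r-1}),$$

where $j\in\{2,4,5\}$ if the two terms are adjacent in (2), and $j\ge8$ otherwise. The value $j=2$ cannot occur twice in a row. Hence the $s_r$ increase and $s_r-s_{r-2}\ge6D-D/4$, so Lemma 2 applies. Let $w'$ be the word that it provides. No difference $s_r-s_{r-1}$ equals $D$, so $w'$ does not contain $hh$.

If $\tau_{r-1}$ and $\tau_r$ are adjacent, they form an admissible pair and $s_r-s_{r-1}=d(\tau_{r-1},\tau_r)$. If they are not adjacent, the difference exceeds every $d_i$, and $\tau_r$ has no live child. In both cases, the numbers $\omega_i$ with $d_i=s_r-s_{r-1}$ are exactly the values of $\omega$ at the live children of $\tau_r$.

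Since $s_0\ge n_0/2$, the even integer $\theta+ms_0-12n_0$ is positive. Put

$$w_*=(hg^4hg^6)^{n_0}\ g^{\theta+ms_0-12n_0}\ w'.$$

The live children are the terms $\tau_r$ with $r>n$. Lemma 2 and the definition of $s_r$ therefore give

$$Y(w_*)=C+T^\theta R\sum_{r>n}T^{ms_r},\qquad F(w_*)=T^u(1-T^m)\sum_{r>n}T^{ms_r}.$$

It follows that $C$ has coefficients in $\{0,1\}$ and that $\Phi_{w_*}=0$, whether $w_*$ is finite or infinite.

Assume that the machine halts. Then $w_*$ is finite, even, and sparse, and it has $2n_1$ letters $h$. For every $r$ we have $\pi(r)\le\bar r-2$, and so

$$s_r<n_1-2N+4D=n_1-6D.$$

Consequently $|w_*|\le\theta+m(n_1-6D)+6mD\le m(n_1+2D)$. As $u|w_*|_h=mn_1$, this proves (b).

Assume now that the machine does not halt, so that $w_*$ has infinitely many $h$'s. Let $p_0<p_1<\cdots$ be their positions. We claim that

$$p_i\le ui\quad\text{for all } i.\tag{7}$$

In the initial block $(hg^4hg^6)^{n_0}$ we have $p_i\le6i$. Any other $h$ comes from some copy $T^{\theta+ms_r}R$. It is preceded by the initial block and by all copies up to $r-2$, so $ui\ge m(n_0+(r-1)N)$. On the other hand, Lemma 1(a) gives

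$$p_i<\theta+ms_r+6mD<m\big(n_0+(r-n)N+12D\big).$$

Since $(n-1)N\ge15D$, the claim follows.

Suppose that $\Phi_w=0$ for a finite word $w$. After appending $gg$ sufficiently often, we may assume that $w$ is not a prefix of $w_*$. Let $w''$ be the longest common prefix of $w$ and $w_*$, and let $i=|w''|_h$. The lowest term of $Y(w)-Y(w_*)$ has degree $|w''|$. By (1), $F(w)-F(w_*)$ is divisible by $T^{ui}$. The equality $\Phi_w=\Phi_{w_*}$ therefore forces

$$|w''|\ge\theta-u+ui>ui.$$

But $|w''|\le p_i$, which contradicts (7). ∎

## 3. Mortality of Pairs of 4 × 4 Matrices

**Theorem 1.** *There is an integer $t\ge2$ for which the following problem is undecidable: given a 4 × 4 integer matrix $B$, determine whether the pair*

$$\{\operatorname{diag}(-t,1,t,0),\ B\}$$

*is mortal. The problem remains undecidable when it is restricted to irreducible pairs.*

**Proof.** Fix a prime $p>2N+2$ and put $t=p^2$. Given an initial configuration, consider the two smallest integers $n_0$ such that

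$$n_0\ge2nN,\qquad n_0+8D+1\equiv0\pmod N.\tag{8}$$

For each of them we construct an irreducible pair. If the machine does not halt, neither pair will be mortal. If it halts, at least one will be. This suffices for the theorem.

In this proof $F(w)$ and $Y(w)$ denote the values of the polynomials at $T=t$, and $v_p$ is the $p$-adic valuation.

*Two affine maps.* Let the letters act on $\mathbb Q^2$ by

$$g(x,y)=(1-x,\ ty),\qquad h(x,y)=(t^ux,\ 1+ty).$$

A word acts by composition, with its rightmost letter applied first. By (1),

$$w(x,y)=\big(F(w)+(-1)^{|w|_g}t^{u|w|_h}x,\ \ Y(w)+t^{|w|}y\big).\tag{9}$$

In particular, the linear part of a balanced word $w$ is multiplication by the scalar $t^{|w|}$.

We write $\hat z=(z,1)$ for $z\in\mathbb Q^2$. In these coordinates the two maps have the matrices

$$G=\begin{pmatrix}-1&0&1\\0&t&0\\0&0&1\end{pmatrix},\qquad H=\begin{pmatrix}t^u&0&0\\0&t&1\\0&0&1\end{pmatrix}.$$

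Let $M(w)$ be the matrix of the word $w$. Put

$$\beta=\frac{t^{\theta-u}R(t)}{1-t^m},\qquad c=C(t),\qquad \Lambda(x,y)=y-\beta x,\qquad e=(1,\beta).$$

Then $\beta<0$, $v_p(\beta)$ is even, $\Lambda(e)=0$, and

$$\Lambda(w(0,0))-c=\frac{\Phi_w(t)}{1-t^m}.\tag{10}$$

By (5), the point $o_0=E_2(0,0)$ equals $(0,Y(E_2))$. The polynomial $C$ has coefficients in $\{0,1\}$, and its degree is at least $mn_0>|E_2|$. Hence the two numbers

$$\Delta=c-\Lambda(o_0),\qquad \zeta=\frac{-\Delta}{\beta\,(t^{u-1}-1)}$$

are positive.

*The center of projection.* The word

$$W_0=E_2\,g^{\ell(E)}E_1$$

is sparse and balanced, and its length is $u|E|_h=2mN$. By (6) we have $\Phi_{W_0E_2}=\Phi_{E_2}$. In view of (10), this says that $\Lambda(W_0(o_0))=\Lambda(o_0)$.

Choose an integer $Q\ge t^{12mD}$ such that $Q\zeta$ is an integer and $v_p(Q)$ is odd. Define

$$\varepsilon=-\frac{F(W_0)+1/Q}{t^{|W_0|}-1},\qquad o=o_0+\varepsilon e.$$

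Then $v_p(\varepsilon)=-v_p(Q)$ is odd.

Since $W_0$ is balanced, we have $\Lambda(W_0(o))=\Lambda(o)=c-\Delta$. The vector $W_0(o)-o$ is therefore a multiple of $e$. By (9), its first coordinate is $F(W_0)+(t^{|W_0|}-1)\varepsilon$. Thus

$$W_0(o)=o-e/Q.\tag{11}$$

*The pair.* Let $\varphi$ be the row vector $(\beta,-1,c)/\Delta$. Then $\varphi\hat z=(c-\Lambda(z))/\Delta$, and in particular $\varphi\hat o=1$. With $I$ the 3 × 3 identity matrix, put

$$U=\begin{pmatrix}I&-\hat o\end{pmatrix},\qquad V=\begin{pmatrix}I\\ \varphi\end{pmatrix},\qquad A=\begin{pmatrix}G^{-1}&0\\0&0\end{pmatrix},\qquad B=VH^{-1}U.$$

The matrices $A$ and $B$ are rational and of size 4, and they can be computed from the input and $n_0$. We have

$$UA^jV=G^{-j}\quad(j\ge1),\qquad UV=I-\hat o\varphi=:\Pi.\tag{12}$$

The matrix $\Pi$ is the projection onto the plane $\ker\varphi$ along $\hat o$.

The vectors

$$f_1=(1,0,0,0),\quad f_2=(0,1,0,0),\quad f_3=(1,0,2,0),\quad f_4=(0,0,0,1)$$

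form a basis in which $tA$ becomes $\operatorname{diag}(-t,1,t,0)$. In this basis, a suitable positive multiple of $B$ has integer entries. Neither a change of basis nor multiplication by nonzero scalars affects mortality or irreducibility. We may therefore work with $A$ and $B$.

*The pair is irreducible.* The eigenvalues of $A$ are distinct, so a common invariant subspace is spanned by some of the $f_i$. We examine the images of these vectors under $B$.

- The vectors $Bf_1$ and $Bf_2$ have nonzero components along $f_4$. This is because $(1,0,0)$ and $(0,1,0)$ are eigenvectors of $H$ on which $\varphi$ does not vanish.
- The vector $Bf_4$ has a nonzero component along $f_3$, because its third coordinate is $-1$.
- The vector $Bf_3$ has nonzero components along $f_1$ and $f_2$, because $H^{-1}(1,0,2)=(t^{-u},-2/t,2)$.

A common invariant subspace that contains one of the $f_i$ thus contains them all.

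*If the machine does not halt, the pair is not mortal.* For any finite word $w$, (9) and (10) give

$$\Lambda(w(o))-c=\frac{\Phi_{wE_2}(t)}{1-t^m}+\varepsilon\beta\big(t^{|w|}-(-1)^{|w|_g}t^{u|w|_h}\big).$$

By the Proposition, $\Phi_{wE_2}$ is a nonzero polynomial. Its coefficients have absolute value at most $2N+2<p$. As $t=p^2$, the first term on the right is nonzero and has even valuation. The second term is zero or has odd valuation. The sum cannot vanish, and so

$$\varphi M(w)\hat o\neq0\quad\text{for every } w.$$

The kernel of $\Pi M(w)^{-1}$ is spanned by $M(w)\hat o$. Hence $\Pi M(w)^{-1}$ maps the plane $\ker\varphi$ bijectively to itself. It follows that every product of the matrices $G^{-1}$, $H^{-1}$, and $\Pi$ has rank at least two.

Now let $X$ be a product of $A$'s and $B$'s. By (12) we have $BXB=VX'U$, where $X'$ is a product of the kind just considered. Since $V$ is injective and $U$ is surjective, $X$ has rank at least two.

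*If the machine halts, one of the two pairs is mortal.* The number $\bar r$ of live terms does not depend on $n_0$. The two values of $n_0$ in (8) differ by $N$. For one of them, therefore, the number

$$n_2=n_1+8D+1=n_0+N\bar r+8D+1$$

is a multiple of $2N$. We work with that value.

Let $w_*$ be the word given by the Proposition. The integer $\ell(w_*)+\ell(E_1)$ is even and positive, so the word

$$W_1=w_*\,g^{\ell(w_*)+\ell(E_1)}E_1$$

is sparse and balanced. Its length is $mn_2$, which is a multiple of $|W_0|$. By (6) we have $\Phi_{W_1E_2}=\Phi_{w_*}=0$. Hence the point $z_1=W_1(o)$ lies on the line $\{\Lambda=c\}$. We need three observations.

1. The plane $\ker\varphi$ is spanned by $\hat z_1$ and $(e,0)$. The matrix $\Pi M(W_1)^{-1}$ sends the first vector to zero and the second to a multiple of itself. The image of $\Pi M(W_1)^{-1}\Pi$ is therefore spanned by $(e,0)$.

2. For every $\eta\in\mathbb Q^2$ we have
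$$\Pi(\eta,0)=(\eta,0)+\frac{\Lambda(\eta)}{\Delta}\,\hat o.\tag{13}$$
Now $H^{-1}(e,0)=(\eta,0)$ with $\eta=(t^{-u},\beta/t)$, and $\Lambda(\eta)\neq0$. Thus $\Pi H^{-1}(e,0)$ is a multiple of $\hat z_0$, where $z_0=o+\Delta\eta/\Lambda(\eta)$. This point lies on $\{\Lambda=c\}$, and its first coordinate is $\varepsilon-\zeta$.

3. Let $\Lambda(z)=c$. We have $M(W_0)^{-1}\hat z=\hat o+t^{-|W_0|}(z-W_0(o),0)$ and $\Lambda(z-W_0(o))=\Delta$. By (11) and (13),
$$\Pi M(W_0)^{-1}\hat z=t^{-|W_0|}\,(z+e/Q,\ 1).$$
Up to a scalar factor, $\Pi M(W_0)^{-1}$ thus translates the line $\{\Lambda=c\}$ by $e/Q$.

We claim that repeating this translation takes $z_0$ exactly to $z_1$. Write $z_1=z_0+\mu e/Q$. We must show that $\mu$ is a nonnegative integer. Put $\xi=t^m$ and

$$J=\frac{t^{|W_1|}-1}{t^{|W_0|}-1}=1+\xi^{10D}+\cdots+\xi^{n_2-10D}.$$

The first coordinate of $z_1$ is $F(W_1)+t^{|W_1|}\varepsilon$. From the definition of $\varepsilon$ we obtain

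$$\mu=Q\big(F(W_1)-JF(W_0)\big)+Q\zeta-J,$$

which is an integer.

To find its sign, we use (1), (4), (5), and the Proposition to write

$$F(W_1)=-t^u(\xi-1)\Big(\sum_{s\in S}\xi^s+\xi^{n_1}(\xi^{6D}+\xi^{7D})\Big),$$

$$F(W_0)=-t^u(\xi-1)\,\xi^{2D-1}(\xi^{6D}+\xi^{7D}).$$

The sum $J$ has at least two terms, because $n_2>n_0\ge8N$. Its two largest terms give $\xi^{2D-1}J\ge\xi^{n_1}+\xi^{n_1-10D}$. Also $\sum_{s\in S}\xi^s\le\xi^{n_1-6D}$. Hence

$$F(W_1)-JF(W_0)\ \ge\ t^u(\xi-1)\big(\xi^{n_1-3D}+\xi^{n_1-4D}-\xi^{n_1-6D}\big)\ \ge\ \xi^{n_1-3D}.$$

Since $Q\ge\xi^{12D}$, $\zeta>0$, and $J<\xi^{n_2}\le\xi^{n_1+9D}$, we conclude that $\mu>0$. The claim is proved.

The three observations and the claim now yield

$$\Pi M(W_1)^{-1}\,\big(\Pi M(W_0)^{-1}\big)^{\mu}\,\Pi H^{-1}\,\Pi M(W_1)^{-1}\,\Pi=0.\tag{14}$$

It remains to express this with $A$ and $B$. A sparse word has the form $w=hg^{i_1}h\cdots hg^{i_l}h$ with positive exponents. By (12),

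$$X(w):=BA^{i_l}B\cdots BA^{i_1}B=V\,M(w)^{-1}\,U.$$

Therefore the product

$$B\,X(W_1)\,X(W_0)^{\mu}\,B\,X(W_1)\,B$$

equals the left-hand side of (14), multiplied by $VH^{-1}$ on the left and by $H^{-1}U$ on the right. It is zero, and the pair is mortal. ∎

**Remarks.** 1. The proof leaves a gap in rank. For each pair constructed from a nonhalting input, all products have rank at least two.

2. Bordering the matrices with zeros shows that mortality of pairs is undecidable for every size $n\ge4$. It is decidable for $n\le2$ [BB]. Our method does not settle the case $n=3$.

## 4. Approximability of the Spectral Radii in Dimension Four

We use the notion of approximation introduced in [TB]. Fix $K>0$ and $0\le L<1$. A *$(K,L)$-approximation algorithm* for a function $\rho$ on a class of pairs returns, for each pair $\Sigma$ of the class, a rational number $\rho^*$ such that

$$|\rho^*-\rho(\Sigma)|\le K+L\rho(\Sigma).$$

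Nothing is required of the algorithm outside the class.

**Theorem 2.** *For all $K>0$ and $0\le L<1$ there is a 4 × 4 diagonal integer matrix $A_0$ with the following property. Let $P$ be a nontrivial distribution, and let $\rho$ be any function on pairs of matrices such that $\underline\rho\le\rho\le\rho_P$. Then $\rho$ has no $(K,L)$-approximation algorithm on the class of irreducible pairs $\{A_0,A_1\}$ in which $A_1$ is a 4 × 4 integer matrix.*

**Proof.** We use the scaling argument of [TB], without its additional diagonal block. Choose an integer $\alpha>2K/(1-L)$. Let $A=\operatorname{diag}(-t,1,t,0)$ be the matrix of Theorem 1, and put $A_0=\alpha A$. Given an irreducible integer pair $\{A,B\}$, let $\Sigma=\{A_0,\alpha B\}$. This pair is also irreducible.

Suppose that $\{A,B\}$ is mortal. For all large $j$, a random product of $j$ factors from $\Sigma$ is then zero with positive probability. Hence $\rho(\Sigma)=\rho_P(\Sigma)=0$, and a $(K,L)$-approximation satisfies $\rho^*\le K$.

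Suppose that $\{A,B\}$ is not mortal. Each product of $j$ factors from $\Sigma$ is then $\alpha^j$ times a nonzero integer matrix. Hence $\rho(\Sigma)\ge\underline\rho(\Sigma)\ge\alpha$, and

$$\rho^*\ge(1-L)\alpha-K>K.$$

Comparing $\rho^*$ with a fixed rational number strictly between $K$ and $(1-L)\alpha-K$ would decide mortality, contrary to Theorem 1. ∎

**Remarks.** 1. The question in [TB] can also be read as asking that each matrix be irreducible in the sense of Perron–Frobenius theory, that is, that the graph of its nonzero entries be strongly connected. Inapproximability holds for such 4 × 4 pairs too, although neither matrix is then diagonal or fixed. If $X$ is not a scalar matrix, no entry of $Z^{-1}XZ$ vanishes identically as a function of $Z$. A search therefore finds an invertible rational $Z$ for which $Z^{-1}AZ$ and $Z^{-1}BZ$ have no zero entries. After denominators are cleared, the proof above applies.

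2. The pairs used in [TB] have positive spectral radii. The same can be arranged here with size 5, at the cost of irreducibility, by adjoining a diagonal entry $1$ to both matrices as in [TB]. The two cases in the proof become $\rho=1$ and $\rho\ge\alpha$, and a $(K,L)$-approximation separates them when $\alpha$ is large enough.

3. An integer matrix with spectral radius smaller than one is nilpotent, because its powers are integer matrices that tend to zero. An integer pair therefore has a stable product if and only if it is mortal. This improves Corollary 3 of [TB], where the size is 49:

**Corollary.** *No algorithm decides whether some product of two given 4 × 4 integer matrices has spectral radius smaller than one. This remains true for irreducible pairs in which one matrix is a suitable fixed diagonal matrix.*

## References

[BB] O. Bournez and M. Branicky, The mortality problem for matrices of low dimensions, *Theory Comput. Systems* 35 (2002), 433–448.

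[BT] V. D. Blondel and J. N. Tsitsiklis, When is a pair of matrices mortal?, *Inform. Process. Lett.* 63 (1997), 283–286.

[CHHN] J. Cassaigne, V. Halava, T. Harju, and F. Nicolas, Tighter undecidability bounds for matrix mortality, zero-in-the-corner problems, and more, arXiv:1404.0644 (2014).

[CK] J. Cassaigne and J. Karhumäki, Examples of undecidable problems for 2-generator matrix semigroups, *Theoret. Comput. Sci.* 204 (1998), 29–34.

[GP] N. Guglielmi and V. Protasov, Exact computation of joint spectral characteristics of linear operators, arXiv:1106.3755 (2011).

[HHH] V. Halava, T. Harju, and M. Hirvensalo, Undecidability bounds for integer matrices using Claus instances, *Internat. J. Found. Comput. Sci.* 18 (2007), 931–948.

[HS] V. Halava and V. Salo, The Post correspondence problem with four pairs, arXiv:2612.09469 (2026).

[N] T. Neary, Undecidability in binary tag systems and the Post correspondence problem for five pairs of words, *Proc. STACS 2015*, 649–661.

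[NW] T. Neary and D. Woods, Four small universal Turing machines, *Fund. Inform.* 91 (2009).

[P] M. S. Paterson, Unsolvability in 3 × 3 matrices, *Stud. Appl. Math.* 49 (1970), 105–107.

[PJ] V. Yu. Protasov and R. M. Jungers, Convex optimization methods for computing the Lyapunov exponent of matrices, arXiv:1201.3218 (2012).

[QSDL] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, Mortality is undecidable for 2 × 2 integer matrices, arXiv:2611.06562 (2026).

[TB] J. N. Tsitsiklis and V. D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate, *Math. Control Signals Systems* 10 (1997), 31–40.

[W] H. Wang, Tag systems and lag systems, *Math. Ann.* 152 (1963), 65–74.
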